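# The Suboptimality Exponent of Non-Idling Policies in Markovian Queueing Networks with Exit Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider open multiclass queueing networks with Poisson arrivals, exponential service times, Markovian routing and preemptive service, and ask how far from optimal a non-idling policy can be. For a single server, Cogill and Lall bounded the ratio of average queue lengths by a constant that does not depend on the arrival rates. We determine the heavy-traffic order of the worst ratio for every network in which each station has an *exit class*, meaning a class whose jobs leave after service.

A network with $d$ stations has an exponent $\nu\in\{0,1,\dots,d-1\}\cup\{\infty\}$, computable by linear programming. As the load $\rho$ tends to one, the worst ratio over all arrival vectors and all non-idling policies is of exact order $(1-\rho)^{-\nu}$. If $\nu=\infty$, the ratio is infinite for all $\rho$ close to one. A load-independent guarantee therefore holds if and only if $\nu=0$. The upper bounds do not require exit classes.

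Every finite exponent occurs with all service rates equal. In particular, we give a $d$-station network that is stable under every non-idling policy, whose worst average queue length is of order $(1-\rho)^{-d}$ while its best is of order $(1-\rho)^{-1}$.

## 1 Introduction

Queueing networks are usually run by simple rules, and often the only property of the rule that an analyst can rely on is that servers do not idle while they have work. Cogill and Lall [4] showed that for one server this property is enough. With memoryless service, every non-idling policy has an average queue length within a factor of optimal that depends only on the service rates.

This cannot hold for all networks, because a non-idling policy may be unstable. One might hope that instability is the only obstruction. We show that there is a whole hierarchy of behaviors between a constant factor and instability. For Markovian networks with an exit class at each station, we determine where any given network lies in this hierarchy. The worst-case ratio grows as an integer power of $1/(1-\rho)$, and the power is the number of rounds taken by a simple elimination procedure.

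The mechanism is as follows. Some sets of stations can starve each other in turn, in a way that neither gains nor loses work on average. Random fluctuations then produce extra idleness in each cycle, and the queues grow to order $(1-\rho)^{-2}$. Such a set behaves like a single station subject to unusually large fluctuations. It can take part in a slower cycle with other stations, which multiplies the queues by a further $(1-\rho)^{-1}$, and so on. We prove that the elimination procedure finds the deepest such nesting, and that no non-idling policy can do worse.

### 1.1 Prior Work

Quadratic test functions give linear programming bounds on the performance of Markovian networks [2, 11]. The work closest to our question is that of Humes, Ou and Kumar [9]. They use linear programs to bound the multiplicity of the pole of the average queue length at $\rho=1$, and they give an explicit upper bound for acyclic networks. Bertsimas, Gamarnik and Tsitsiklis [1] use piecewise linear Lyapunov functions. For two-station reentrant lines they obtain an $O((1-\rho^*)^{-2})$ bound under any non-idling policy, where $\rho^*$ also accounts for virtual stations. To our knowledge, neither a general matching lower bound nor the occurrence of every integer multiplicity has been established before.

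Instability of non-idling policies at subcritical load is classical [13]. Their stability is known for rings [6, 15], and is characterized for two-station fluid networks in [5]. Our upper bounds use two ideas from this literature: maxima of workloads as Lyapunov functions [6], and tracing a backlog back to the last time a station was empty [15]. Steering a stochastic network along a fluid path with a non-idling policy appears in [7]. Harrison and Williams [8] found unconventional heavy traffic behavior in a closed two-station network with critically tuned parameters, which is closely related to the first level of our hierarchy. Our elimination procedure resembles facial reduction in convex programming [3].

### 1.2 Preliminaries

There are $d$ single-server stations and $K$ classes, with at least one class at each station. Class $k$ is served at station $s(k)$ and has exponential service times with mean $m_k$. After service, a class $k$ job joins class $l$ with probability $P_{kl}$, and otherwise leaves. The spectral radius of $P$ is less than one. We call $(s,m,P)$ the *network*. External arrivals are independent Poisson processes with rates $\lambda_k\ge0$, which we allow to vary. Class $k$ is an *exit class* if row $k$ of $P$ is zero.

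Let $Q(t)\in\mathbb Z_+^K$ be the vector of queue lengths. A policy divides each server's effort among its nonempty classes, using past observations. It is *non-idling* if every nonempty station works at full rate, and *state-feedback* if its action depends only on $Q(t)$. With $|\cdot|$ the $\ell_1$ norm and $Q(0)=0$, let

$$J(\mu)=\limsup_{t\to\infty}\frac1t\int_0^tE|Q(\tau)|\,d\tau .$$

Let $J_{\rm opt}$ be the infimum, over all policies, of the corresponding lower limit.

The expected work that a class $k$ job still brings to station $i$ is

$$M_{ik}=\sum_{l:\,s(l)=i}[(I-P)^{-1}]_{kl}\,m_l .$$

Note that $M\ge0$ and $M_{s(k)k}\ge m_k$. The *workload* is $W=MQ$, and the *load* is $\rho=\max_i(M\lambda)_i$. We assume $0<\rho<1$ and write $\epsilon=1-\rho$. The quantity of interest is

$$R(\rho)=\sup\left\{\frac{J(\mu)}{J_{\rm opt}}\;:\;\lambda\text{ has load }\rho,\ \mu\text{ is a non-idling state-feedback policy}\right\}.$$

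Let $m_kB_k(t)$ be the effort given to class $k$ by time $t$, and let $\iota_i(t)$ be the cumulative idle time of station $i$. Service completions can be generated by independent Poisson processes run on the clocks $B_k$. Then

$$Q(t)=Q(0)+\lambda t-(I-P^\top)B(t)+\xi(t),\tag{1}$$

$$W(t)=W(0)-(\mathbf 1-M\lambda)t+\iota(t)+M\xi(t),\tag{2}$$

where $\xi$ is a martingale with bounded jumps and bounded jump rates. The oscillation of $\xi$ over an interval of length $T\ge1$ has $L^p$ norm at most $C_p\sqrt T$ for each $p\ge1$. Unless stated otherwise, $c$, $C$ and $C_p$ are positive constants that depend only on the network (and on $p$), and may change from line to line.

For a set $U$ of stations, a vector $q\in\mathbb R_+^K$ *lies in* $U$ if $q_k=0$ whenever $s(k)\notin U$. We write $|q|_U=\sum_{s(k)\in U}q_k$, and call $q$ *empty on* $U$ if $|q|_U=0$. For a positive vector $w$ on $U$, let

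$$Y_U^w(q)=\max_{i\in U}\,(Mq)_i/w_i .$$

## 2 Bounds on the Worst-Case Cost Ratio

We first define the exponent and state the main theorem. We then bound the cost of every non-idling policy, and finally construct policies that attain the bound.

### 2.1 The Exponent of a Network

Let $\mathcal G$ be a partition of a set $L$ of stations into *groups*, and let $g(i)$ be the group containing $i$. A *tour* of $\mathcal G$ is a family of vectors $(p^g)_{g\in\mathcal G}$, with $p^g$ lying in $L\setminus g$, such that

$$(Mp^g)_i\le v_i:=(Mp^{g(i)})_i\qquad\text{for all }g\in\mathcal G,\ i\in L\setminus g.\tag{3}$$

We call $v$ the *height* of the tour. Informally, $p^g$ is a way to hold all the workload of $g$ at other stations, so that $g$ starves, without exceeding the workload $v$ anywhere. Tours form a polyhedral cone. The constraint $(g,i)$ in (3) is *tight* if it holds with equality in every tour.

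Let $L_{-1}$ be the set of all stations, and let $\mathcal H_0$ be its partition into singletons. For $n=0,1,\dots$, perform two steps.

1. **Prune.** Discard each group of $\mathcal H_n$ on which every tour of $\mathcal H_n$ has height zero. Let $\mathcal G_n$ be the remaining groups and $L_n$ their union.
2. **Merge.** Join $g$ and $g(i)$ whenever the constraint $(g,i)$ is tight for $\mathcal G_n$. The unions of the connected components form the partition $\mathcal H_{n+1}$ of $L_n$.

The *exponent* of the network is

$$\nu=\min\{n:L_n=\emptyset\},$$

with $\nu=\infty$ if there is no such $n$.

**Theorem 1.** *The exponent belongs to $\{0,\dots,d-1\}\cup\{\infty\}$, and can be found by solving $O(d^3)$ linear programs whose coefficients are taken from $M$. Moreover:*

*(a) If $\nu<\infty$, then $R(\rho)\le C(1-\rho)^{-\nu}$ for $1/2\le\rho<1$. If $\nu=0$, then $R(\rho)\le C$ for all $0<\rho<1$.*

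*(b) Suppose that each station has an exit class. If $\nu<\infty$, then $R(\rho)\ge c(1-\rho)^{-\nu}$ for all $0<\rho<1$. If $\nu=\infty$, then $R(\rho)=\infty$ for all $\rho$ sufficiently close to one.*

*In particular, for a network with an exit class at each station, $\sup_\rho R(\rho)<\infty$ if and only if $\nu=0$.*

Adding an exit class to each station does not change $\nu$. Indeed, deleting the added jobs from a tour preserves its height and can only loosen its constraints. So the upper bound for any network becomes sharp once single-visit cross traffic is allowed.

The proof of the theorem is at the end of Section 2.3. We begin with the structure produced by the two steps. Write $D_n=L_{n-1}\setminus L_n$.

**Lemma 2.** *The following hold for every $n\ge0$.*

*(a) Each $g\in\mathcal H_n$ has a positive vector $\phi^g$ on $g$ such that $(Mq)|_g$ is a multiple of $\phi^g$ whenever $q$ lies in $L_{n-1}\setminus g$.*

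*(b) $\mathcal G_n$ has a tour of positive height. If $q$ lies in $L_n$, then $Mq=0$ outside $L_n$.*

*(c) There are $\gamma\in(0,1)$ and a positive vector $w$ on $D_n$, proportional to $\phi^g$ on each discarded group $g$, such that*

$$Y_g^w(q)\le\gamma\,Y^w_{D_n}(q)\qquad\text{whenever $q$ lies in }D_n\setminus g.$$

*(d) Let $v$ be the height in (b), and let $S\in\mathcal H_{n+1}$ consist of at least two groups of $\mathcal G_n$. There is an irreducible stochastic matrix $A$ on these groups such that*

$$Y_g^v(q)\le\sum_{g'}A_{gg'}Y^v_{g'}(q)\qquad\text{whenever $q$ lies in }L_n\setminus g.$$

**Proof.** Part (a) is trivial for $n=0$. We assume (a) at stage $n$, prove (b)–(d), and then prove (a) at stage $n+1$.

By (a), a height that is nonzero on a group is positive on that group. Adding tours therefore gives a tour $(p^g)$ of $\mathcal H_n$ whose height is positive on $L_n$ and zero on $D_n$. Since $M_{s(k)k}>0$, every $p^g$ lies in $L_n$. This proves the first claim in (b).

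We next make an observation. Suppose that vectors $q^g$, indexed by the discarded groups and lying in $L_{n-1}\setminus g$, satisfy

$$(Mq^g)_i\le(Mq^{g(i)})_i\qquad\text{for all }i\in D_n.\tag{4}$$

Replacing $p^g$ by $\delta q^g$ for the discarded groups gives a tour of $\mathcal H_n$ when $\delta>0$ is small. Hence all the quantities in (4) vanish. Taking all $q^g$ equal to one vector lying in $L_n$ shows that this vector has no workload on $D_n$. The second claim in (b) follows by induction.

For (c), let $a\ge0$ be indexed by the discarded groups, and define

$$\Phi_g(a)=\max\{Y_g^{\phi^g}(q):q\text{ lies in }D_n\setminus g,\ \ Y_{g'}^{\phi^{g'}}(q)\le a_{g'}\text{ for }g'\ne g\}.$$

By (a) this is a bounded linear program, so $\Phi$ is continuous, monotone and homogeneous. If $a\le\Phi(a)$, we can scale the maximizers down until their values equal $a_g$. They then satisfy (4), so $a=0$.

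Now iterate $a\mapsto\Phi(a)+\mathbf 1$ from zero. The iterates increase. They are bounded, since otherwise a normalized limit point would be a nonzero solution of $a\le\Phi(a)$. Their limit satisfies $a=\Phi(a)+\mathbf 1$. Take $w=a_g\phi^g$ on $g$, and any $\gamma\in(0,1)$ with $\gamma\ge\max_g(1-1/a_g)$.

For (d), apply Farkas' lemma to each tight constraint and add the results. This gives $f_{gi}\ge0$, positive exactly on the tight constraints, such that

$$\sum_{g,i}f_{gi}\big[(Mq^{g(i)})_i-(Mq^g)_i\big]\le0$$

for all vectors $q^g$ lying in $L_n\setminus g$. Put $F_i=\sum_gf_{gi}$. Taking only one $q^g$ nonzero gives

$$\sum_{i\in g}F_i(Mq)_i\le\sum_{i\notin g}f_{gi}(Mq)_i\qquad\text{whenever $q$ lies in }L_n\setminus g.\tag{5}$$

Regard $f_{gi}v_i$ as a flow from $g$ to $g(i)$. With $q=p^g$, inequality (5) shows that the inflow at $g$ is at most the outflow. The totals agree, so inflow equals outflow everywhere. Each connected component of the support is therefore strongly connected. Let $A_{gg'}$ be the fraction of the outflow of $g$ that goes to $g'$. By (a), the left side of (5) is the inflow times $Y_g^v(q)$. Dividing (5) by the inflow proves (d).

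Finally, let $q$ lie in $L_n\setminus S$. Then (d) applies to every group in $S$, and irreducibility forces the numbers $Y_g^v(q)$ to be equal. So $(Mq)|_S$ is a multiple of $v|_S$. Groups that were not merged keep their vectors $\phi^g$. ■

The lower bound needs a local version of a tour. Let $U\subseteq L_n$ be nonempty and let $v$ be positive on $U$. A *stage-$n$ tour on $U$ of height $v$* assigns to each $g\in\mathcal G_n$ that meets $U$ a vector $p^g$ lying in $L_n\setminus g$, such that $Mp^g\le v$ on $U$, with equality on $g\cap U$. By Lemma 2(b), every nonempty $U\subseteq L_n$ carries such a tour.

**Lemma 3.** *Given a stage-$n$ tour on $U$ of height $v$, at least one of the following holds.*

*(i) For some $g\in\mathcal G_n$ meeting $U$, there is a vector $q$ lying in $L_n\setminus g$ with $Mq\le v$ on $U\setminus g$ and $Mq>v$ on $U\cap g$.*

*(ii) There is a nonempty $S\subseteq U$, contained in one member of $\mathcal H_{n+1}$, and a stage-$n$ tour $(q^g)$ on $S$ of height $v|_S$ with $Mq^g<v$ on $U\setminus S$ for every $g$.*

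**Proof.** Suppose that (i) fails. For $q$ lying in $L_n\setminus g$, Lemma 2(a) shows that $\ell_g(q)=(Mq)_i/v_i$ is the same for all $i\in g\cap U$. The maximum of $\ell_g(q)$ subject to $Mq\le v$ on $U\setminus g$ equals one. By strict complementarity in linear programming [14], there are a maximizer $q^g$ and multipliers $A_{gi}\ge0$, summing to one, such that

$$\ell_g(q)\le\sum_{i\in U\setminus g}A_{gi}(Mq)_i/v_i\qquad\text{whenever $q$ lies in }L_n\setminus g,$$

and $A_{gi}>0$ exactly when $(Mq^g)_i=v_i$.

The multipliers define a Markov chain on the groups meeting $U$. Choose a recurrent class, and let $S$ be the part of $U$ covered by its groups. For $g$ in this class, $Mq^g<v$ on $U\setminus S$.

If $(\tilde p^g)$ is any tour of $\mathcal G_n$, then on the recurrent class

$$\ell_g(\tilde p^g)\le\sum_iA_{gi}(M\tilde p^g)_i/v_i\le\sum_iA_{gi}\,\ell_{g(i)}(\tilde p^{g(i)}).$$

Averaging against the stationary distribution forces equality throughout. Thus every constraint $(g,i)$ with $g$ in the class and $A_{gi}>0$ is tight, and the groups of the class are merged. ■

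The order of the optimal cost is standard. We include a short proof because the constants must be uniform in $\lambda$.

**Lemma 4.** *$c\rho/(1-\rho)\le J_{\rm opt}\le d\rho/(1-\rho)$.*

**Proof.** Processor sharing is a non-idling state-feedback policy. Its stationary distribution has product form [10], with mean queue length $\rho_i/(1-\rho_i)$ at a station of load $\rho_i$. This gives the upper bound.

Under any policy, jobs leave at rate at most $C|Q|$. Hence $\liminf_tE|Q(t)|\ge c|\lambda|\ge c\rho$, which suffices when $\rho$ is bounded away from one.

Now let $\rho\ge1/2$, and let station $i$ have load $\rho$. Let $X$ be the increment of $(M\xi)_i$ over $[t-T,t]$, where $t\ge T\ge1$. The arrivals alone give $EX^2\ge cT$, and $EX^4\le CT^2$. Since $EX=0$, Hölder's inequality gives $EX^+\ge c\sqrt T$. By (2), $W_i(t)\ge(X-\epsilon T)^+$, so $EW_i(t)\ge c\sqrt T-\epsilon T$. For small $\epsilon$, take $T=(c/2\epsilon)^2$. ■

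### 2.2 Bounds for Every Non-Idling Policy

When $\nu=0$, one test function gives a bound at all loads.

**Lemma 5.** *If $\nu=0$, every non-idling policy has $J\le C\rho/(1-\rho)$.*

**Proof.** Take $w$ and $\gamma$ from Lemma 2(c) at stage zero. Put $y_i=W_i/w_i$ and $a=(1-\gamma)/\gamma$, and define

$$h(y)=\min_{\sigma\ge0}\Big\{a\sigma^2+\sum_i\big((y_i-\sigma)^+\big)^2\Big\}.$$

The minimizer satisfies $a\sigma=\sum_i(y_i-\sigma)^+$. Hence $\sigma\ge\gamma\max_iy_i$ and $a\sigma\ge(1-\gamma)\max_iy_i$. By Lemma 2(c), $(y_i-\sigma)^+=0$ at every empty station. Holding $\sigma$ fixed gives

$$h(y+\Delta)\le h(y)+2\sum_i(y_i-\sigma)^+\Delta_i+\sum_i\Delta_i^2 .$$

By (2), the drift of $h$ is therefore at most $-c\epsilon|Q|$ plus $C$ times the total jump rate. The expected number of jumps by time $t$ is at most $C|\lambda|t\le C\rho t$. Since $h\ge0$ and $h(0)=0$, integrating the drift proves the claim. ■

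For larger exponents we show that each merged group acts as one station, up to an error that grows by a factor of order $1/\epsilon$ per stage.

**Lemma 6.** *If $\nu<\infty$, then for every non-idling policy started empty and every $p\ge1$,*

$$\sup_{t\ge0}\big\|\,|Q(t)|\,\big\|_{L^p}\le C_p\,\epsilon^{-(\nu+1)}.$$

**Proof.** Let $N\ge1/\epsilon$ be an integer and put $b_n=N^{n+1}$. An *$n$-window* is a deterministic time interval of length at most $b_{n+1}$. An *$n$-error* is a nonnegative random variable whose $L^p$ norm is at most $C_pb_n$ for every $p$, uniformly in $N$, $\lambda$, the policy and the window. The oscillation $\eta$ of $\xi$ over an $n$-window is an $n$-error. A sum of $N$ $n$-errors is an $(n+1)$-error.

Write $Y_g(t)=Y_g^{\phi^g}(Q(t))$. Rescaling $\phi^g$ changes only the constants below. We prove two statements by induction.

**(A$_n$)** For $g\in\mathcal H_n$ and an $n$-window starting at $t_0$, there is an $n$-error $e$ with the following property. For each $t$ in the window there is $\sigma\in[t_0,t]$ such that

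$$Y_g(t)\le Y_g(\sigma)-c\epsilon(t-\sigma)+e,$$

and either $\sigma=t_0$ or $|Q(\sigma)|_g\le Cb_n$.

**(B$_n$)** At each time, the number of jobs outside $L_n$ has $L^p$ norm at most $C_p\epsilon^{-(n+1)}$. Its supremum over an $n$-window is an $n$-error.

For (A$_0$), let $\sigma$ be the supremum of the times in $[t_0,t]$ at which the station is empty, or $t_0$ if there are none, and apply (2). Statement (B$_{-1}$) is vacuous.

*(A$_n$) and (B$_{n-1}$) imply (B$_n$).* Splitting an $n$-window into $N$ pieces shows that the supremum of the number of jobs outside $L_{n-1}$ is an $n$-error. It remains to treat $D_n$, which we may assume is nonempty. Use the weights of Lemma 2(c), and put $Z(t)=Y_{D_n}^w(Q(t))$.

Suppose that $|Q(\sigma)|_g\le Cb_n$ for a discarded group $g$. Remove from $Q(\sigma)$ the jobs at $g$ and the jobs outside $D_n$. Jobs in $L_n$ have no workload on $D_n$, so this changes the workload on $D_n$ by at most an $n$-error. Lemma 2(c) then bounds $Y_g^w(Q(\sigma))$ by $\gamma Z(\sigma)$ plus an $n$-error. Thus, for an $n$-error $e$ and every $t$ in the window,

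$$Z(t)\le\max\Big\{Z(t_0)-c\epsilon(t-t_0),\ \sup_{t_0\le\sigma\le t}\big[\gamma Z(\sigma)-c\epsilon(t-\sigma)\big]\Big\}+e .$$

Let $\Delta\ge0$ be the supremum over the window of $Z(t)-(Z(t_0)-c\epsilon(t-t_0))^+$. The last display gives $\Delta\le\gamma\Delta+e$, and hence

$$Z(t)\le\big(Z(t_0)-c\epsilon(t-t_0)\big)^++e/(1-\gamma).\tag{6}$$

Fix a horizon $T$ and define

$$F(N)=\sup_{t\le T}\Pr\{Z(t)>\sqrt{\epsilon N}\,N^{n+1}\}.$$

Apply (6) with $t_0=(t-b_{n+1})^+$, recalling that $Z(0)=0$. If $\epsilon N$ exceeds a suitable constant, then $c\epsilon N^{n+2}\ge\sqrt{2\epsilon N}\,(2N)^{n+1}$. Markov's inequality therefore gives

$$F(N)\le F(2N)+C_p(\epsilon N)^{-p/2}.$$

For fixed $T$, $F(N)\to0$ as $N\to\infty$. Iterating gives $F(N)\le C_p(\epsilon N)^{-p/2}$, independently of $T$. As $p$ is arbitrary, every moment of $\epsilon^{n+1}Z(t)$ is uniformly bounded. Since $|Q|_{D_n}\le CZ$, this proves the first claim in (B$_n$). The second follows from (6).

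*(A$_n$) and (B$_n$) imply (A$_{n+1}$).* Let $S\in\mathcal H_{n+1}$, and use the weights $v$ of Lemma 2(b) on $S$ and on its groups. Consider an $n$-window starting at $t_0$. We claim that, for a large constant $C_1$ and an $n$-error $e$,

$$|Q(t_0)|_S>C_1b_{n+1}\quad\Longrightarrow\quad Y_S(t)\le Y_S(t_0)-c\epsilon(t-t_0)+e\tag{7}$$

throughout the window.

By (1), $|Q(t)-Q(t_0)|\le Cb_{n+1}+\eta$. If $\eta>b_{n+1}$, this already gives (7). Otherwise, for large $C_1$, some group $g_0\subseteq S$ stays above the threshold in (A$_n$) throughout the window. Put

$$\Delta_g=\sup_t\big[Y_g(t)+c\epsilon(t-t_0)-Y_S(t_0)\big]^+ .$$

Then $\Delta_{g_0}$ is at most an $n$-error, which settles the case $S=g_0$. For the other groups, combine (A$_n$) with Lemma 2(d), applied to $Q(\sigma)$ after removing the jobs at $g$ and outside $L_n$. By (B$_n$), there is an $n$-error $e'$ such that

$$\Delta_{g_0}\le e',\qquad\Delta_g\le\sum_{g'}A_{gg'}\Delta_{g'}+e'\quad(g\ne g_0).$$

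Thus $\Delta_g$ is at most $e'$ times one plus the mean time for the chain $A$ to hit $g_0$ from $g$. This proves (7).

Now split an $(n+1)$-window into $N$ consecutive $n$-windows. Given $t$, let $\sigma$ be the last of their left endpoints, not exceeding $t$, at which $|Q|_S\le C_1b_{n+1}$. If there is none, let $\sigma$ be the start of the whole window. On the piece starting at $\sigma$, the quantity $Y_S(t)+c\epsilon t$ rises by at most $C(b_{n+1}+\eta)$. On each later piece, (7) applies. Adding the errors of all $N$ pieces proves (A$_{n+1}$).

Since $L_\nu=\emptyset$, statement (B$_\nu$) proves the lemma. ■

### 2.3 Policies That Attain the Bounds

In this subsection each station $i$ has an exit class $k(i)$. For $r\in\mathbb R^d$, let $\hat r\in\mathbb R^K$ have entry $r_i/m_{k(i)}$ at $k(i)$ and zeros elsewhere. Then $M\hat r=r$.

Fix $\lambda^0>0$ with $M\lambda^0=\mathbf 1$. Such a vector exists: give every class a small rate, and make up the remaining load with exit classes. We use $\lambda=(1-\epsilon)\lambda^0$ and put $\zeta(t)=\xi(t)-\epsilon\lambda^0t$, so that

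$$W(t)=W(0)+\iota(t)+M\zeta(t).\tag{8}$$

Thus a policy builds up workload by producing idleness.

A vector $y\in\mathbb R_+^K$ is a *target* for the state $x$ if $My\ge Mx$ and $y$ is empty at every station where this inequality is strict. We construct targets in two ways.

*Padding.* If $q\ge0$ is empty wherever $Mq>Mx$, then

$$[q]_x=q+\widehat{(Mx-Mq)^+}$$

is a target for $x$, with workload $\max\{Mx,Mq\}$ taken coordinatewise.

*Trimming.* Given any $y\ge0$, let $\delta$ be the largest value of $(My-Mx)_i^+$ over the stations at which $y$ is nonempty, with $\delta=0$ if $y=0$. Replace each $y_k$ by $(y_k-\delta/m_k)^+$. A station that remains nonempty has lost at least $\delta$ of its workload, so the result can be padded. We obtain a target $y'$ for $x$ with

$$My'\ge My-C\delta\mathbf 1,\qquad|y'-y|\le C|My-Mx|.\tag{9}$$

**Lemma 7.** *There is a constant $C_0$ with the following property. If $y$ is a target for $x$, $T>0$ and $T\ge C_0|x-y|$, then some non-idling policy started at $x$ satisfies, on every sample path,*

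$$|Q(T)-y|\le C\eta,\qquad\text{where }\eta=\sup_{t\le T}|\zeta(t)|.$$

**Proof.** Let $\beta=(I-P^\top)^{-1}(\lambda^0+(x-y)/T)$, which is nonnegative if $C_0$ is large. Then

$$\sum_{s(k)=i}m_k\beta_k=1+(Mx-My)_i/T\le1,$$

with equality at stations where $y$ is nonempty. Give each nonempty class $k$ at least the share $m_k\beta_k$, and give any remaining effort to any nonempty class at the same station. With $\Delta(t)=\beta t-B(t)$, equation (1) becomes

$$Q(t)=(1-t/T)x+(t/T)y+(I-P^\top)\Delta(t)+\zeta(t).\tag{10}$$

The lag $\Delta_k$ increases only while $Q_k=0$, and then (10) gives $\Delta_k\le(P^\top\Delta)_k+\eta$. The vector $a$ of suprema of the lags thus satisfies $a\le P^\top a+\eta\mathbf 1$. Hence $a\le C\eta\mathbf 1$.

At a station where $y$ is nonempty, $\sum_{s(k)=i}m_k\Delta_k(T)\ge0$, so $\Delta_k(T)\ge-C\eta$ for each of its classes. Every other class has $y_k=0$, and $Q_k(T)\ge0$ gives $-\Delta_k(T)\le-(P^\top\Delta(T))_k+\eta$. Together these imply

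$$\Delta(T)^-\le P^\top\Delta(T)^-+C\eta\mathbf 1 .$$

So $|\Delta(T)|\le C\eta$, and (10) completes the proof. ■

We call this *steering* to $y$. For $T\ge1$, the error satisfies $E\eta\le C(\sqrt T+\epsilon T)$.

The next two lemmas concern a sequence of pairs $(N,\epsilon)$ with $N\to\infty$ and $N\epsilon\to0$. As before, $b_n=N^{n+1}$. States may vary along the sequence, but tours are fixed. Constants may depend on the sequence, and $a\gtrsim b$ means $\liminf a/b>0$.

Let $V(x,T)$ be the supremum of $E|\iota(T)|$ over all non-idling policies started at $x$. A sequence of states $x$ is *$n$-wasteful* if, for some $C$ and all large $N$,

$$V(x,Cb_{n+1})\ge b_n/C .$$

This says that the infimum of the admissible values of $C$ eventually stays bounded. We use two consequences. First, it suffices to show that every subsequence has a further subsequence that is $n$-wasteful. Second, if every sequence drawn from given finite sets of states is $n$-wasteful, then one constant serves for all of them, as is seen by choosing the worst state in each set.

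**Lemma 8.** *The following hold.*

*(a) Suppose that $y$ is a target for $x$, that $|y-x|=O(b_1)$, and that $y$ is empty at some station. Then $x$ is $0$-wasteful.*

*(b) Let $n\ge1$, and let $y$ be a target for $x$ with $|y-x|=O(b_{n+1})$. Suppose that $|My-Mx|\gtrsim b_n$, or that every sequence of states $y+o(b_n)$ is $n$-wasteful. Then $x$ is $n$-wasteful.*

*(c) Let $n\ge0$ and $\kappa>0$. If every sequence of states within $\kappa b_{n+1}$ of $x$ is $n$-wasteful, then $x$ is $(n+1)$-wasteful.*

**Proof.** (a) Pass to a subsequence on which $y$ is empty at a fixed station $j$. Run any non-idling policy for time $N^2$. Let $\Lambda$ be a large constant, and consider the event that:

- the external arrivals to class $k(j)$ fall short of their mean by at least $\Lambda N$; and
- all the other centered Poisson processes stay within $CN$ of zero, over the full range that their clocks can reach.

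These two requirements are independent. By the central limit theorem and Doob's inequality, the event has probability bounded away from zero, with $C$ independent of $\Lambda$.

On this event, $(M\zeta)_j\le-m_{k(j)}\Lambda N+CN$, while $|(M\zeta)_i|\le CN$ for $i\ne j$. Wherever $y$ is nonempty we have $My=Mx$. By (8), trimming $y$ for the current state therefore has $\delta\le CN$. Steer to the trimmed target in time $O(N^2)$. With conditional probability at least $1/2$, the noise during steering is at most $CN$. By (9), we then finish with $W_j\ge(Mx)_j-CN$, and (8) gives

$$\iota_j\ge m_{k(j)}\Lambda N-CN .$$

Here $C$ does not depend on $\Lambda$, so a large $\Lambda$ proves (a).

(b) Steer to $y$ in time $O(b_{n+1})$. Since $n\ge1$ and $N\epsilon\to0$, we have $E\eta=o(b_n)$. In the first case, (8) gives $E|\iota|\ge|My-Mx|-o(b_n)$. In the second, with probability at least $1/2$ we arrive within a deterministic distance $o(b_n)$ of $y$. We continue from there, using one constant for all these states.

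(c) Put $b=b_{n+1}$, and let $C_1$ serve for all states in the ball of radius $\kappa b$ around $x$. Perform $N$ rounds, each with two phases. If a round starts in the ball, its first phase lasts $C_1b$ and produces expected idleness at least $b_n/(2C_1)$. The second phase lasts $C_2b$ and steers to the target obtained by trimming $x$. Whenever an instruction cannot be carried out, use any non-idling policy. The total time is $T=O(b_{n+2})$.

Let $G$ be the event that $|\iota(T)|$ and $\sup_{t\le T}|\zeta(t)|$ are both at most $\kappa'b$, where $\kappa'\le1$. On $G$, equation (8) gives $|W(t)-Mx|\le C\kappa'b$ throughout. A first phase that starts in the ball ends within $O(b)$ of $x$, so steering is possible if $C_2$ is large. By (9) and Lemma 7, the round ends within $C\kappa'b$ of $x$. For small $\kappa'$, every round thus starts in the ball on $G$.

If $\Pr(G)\ge1/2$, the expected idleness is at least $Nb_n/(4C_1)=b/(4C_1)$. Otherwise, note that $E\sup_{t\le T}|\zeta(t)|=o(b)$. For large $N$, it follows that $|\iota(T)|>\kappa'b$ with probability at least $1/4$. In both cases $E|\iota(T)|\gtrsim b$. ■

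The next lemma nests the cycles. The vector $z$ represents jobs held in place for slower cycles, and $r$ is the workload left available to the faster ones.

**Lemma 9.** *Let $(p^g)$ be a stage-$n$ tour on $U$ of height $v$. Let $z$ lie in $L_n$ and be empty on every group of $\mathcal G_n$ that meets $U$. For a sequence of states $x$, put*

$$r=Mx-Mz,\qquad\theta=\min_{i\in U}r_i/v_i .$$

*Suppose that*

$$|x-z-\hat r|+|\theta|=O(b_{n+1}),\tag{11}$$

$$r_i-\theta^+(Mp^g)_i\gtrsim b_{n+1}\qquad\text{for all $g$ and all }i\in L_n\setminus U.\tag{12}$$

*Then $x$ is both $n$-wasteful and $(n+1)$-wasteful.*

**Proof.** The hypotheses survive a change in $x$ of size $\kappa b_{n+1}$ when $\kappa$ is small. By Lemma 8(c), it is enough to prove that they imply $n$-wastefulness. We use induction on $n$ and pass to subsequences freely.

Outside $L_n$ we have $r=Mx\ge0$, by Lemma 2(b). By (12), negative entries of $r$ can occur only in $U$, and by (11) they are $O(b_{n+1})$. For $q\ge0$, define

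$$y(q)=[z+q]_x=z+q+\widehat{(r-Mq)^+}.$$

This is a target for $x$ if $z+q$ is empty wherever $Mq>r$. In particular, $y(0)$ is a target. If $|q|=O(b_{n+1})$, then $|y(q)-x|=O(b_{n+1})$.

For $n=0$, let $j\in U$ attain the minimum defining $\theta$. Then $y(\theta^+p^{\{j\}})$ is a target that is empty at $j$, and Lemma 8(a) applies.

Let $n\ge1$. We may assume that all the ratios $r_i/b_n$ and $(r_i-\theta v_i)/b_n$ converge in $[-\infty,\infty]$. There are three cases.

*Case 1: some $r_i/b_n$ has a negative limit.* Then $|My(0)-Mx|\gtrsim b_n$, and Lemma 8(b) applies.

*Case 2: no limit of $r_i/b_n$ is negative, and $U_0=\{i\in L_{n-1}:r_i=o(b_n)\}$ is nonempty.* By (12), $U_0\subseteq U\cup D_n$. Hence $z$ is empty on every group of $\mathcal G_{n-1}$ that meets $U_0$. Choose a stage-$(n-1)$ tour on $U_0$.

Every sequence of states $y(0)+o(b_n)$ satisfies the hypotheses at stage $n-1$, with this tour and the same $z$. Indeed, its value of $\theta$ is $o(b_n)$, while $r_i\gtrsim b_n$ on $L_{n-1}\setminus U_0$. By induction each such sequence is $n$-wasteful, and Lemma 8(b) applies.

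*Case 3: $r_i\gtrsim b_n$ for every $i\in L_{n-1}$.* Then $\theta\gtrsim b_n$, and the set

$$U'=\{i\in U:r_i-\theta v_i=o(b_n)\}$$

is nonempty. For some $\kappa_0>0$ and all large $N$,

$$r_i-\theta(Mp^g)_i\ge\kappa_0b_n\qquad\text{for all $g$ and all }i\in L_{n-1}\setminus U'.\tag{13}$$

On $U\setminus U'$ this follows from the definition of $U'$. On $L_n\setminus U$ it follows from (12). On $D_n$ it holds because $Mp^g=0$ there.

To each $f\in\mathcal G_{n-1}$ meeting $U'$, assign the vector $p^g$ of the group $g\in\mathcal G_n$ that contains $f$. This is a stage-$(n-1)$ tour on $U'$ of height $v|_{U'}$. Apply Lemma 3 to it. Put $\tau=\kappa b_n$, with $\kappa>0$ small enough that $\tau\le\theta$ and the inequalities below hold.

Suppose that alternative (i) holds, with group $f\subseteq g$ and vector $q$. Put

$$q^*=(\theta-\tau)p^g+\tau q .$$

Then $z+q^*$ is empty on $f$. We have $Mq^*\le\theta v\le r$ on $U'\setminus f$, and (13) gives $Mq^*\le r$ on $L_{n-1}\setminus U'$. Outside $L_{n-1}$, $Mq^*=0\le r$. On $U'\cap f$, however, $Mq^*-r\gtrsim b_n$. So $y(q^*)$ is a target to which Lemma 8(b) applies.

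Suppose instead that alternative (ii) holds, with set $S$ and tour $(q^f)$. Then $S$ is contained in one group $g\in\mathcal G_n$, which meets $U$. Put

$$z'=z+(\theta-\tau)p^g,\qquad r'=Mx-Mz'\ge0 .$$

The vector $z'+\hat r'$ is a target for $x$ at distance $O(b_{n+1})$. Also $z'$ is empty on $g$, and hence on every group of $\mathcal G_{n-1}$ that meets $S$. The remaining workload satisfies

$$r'=\tau v+o(b_n)\ \text{ on }S,\qquad r'\ge\tau v\ \text{ on }U'\setminus S,\qquad r'\ge\kappa_0b_n\ \text{ on }L_{n-1}\setminus U'.$$

Every sequence of states $z'+\hat r'+o(b_n)$ therefore satisfies the hypotheses at stage $n-1$, with the tour $(q^f)$ on $S$ and with $z'$ in place of $z$. Its value of $\theta$ is $\tau+o(b_n)$, so (11) holds. Condition (12) holds on $U'\setminus S$ because $Mq^f<v$ there, and on $L_{n-1}\setminus U'$ because $\kappa$ is small. By induction each such sequence is $n$-wasteful, and Lemma 8(b) completes the proof. ■

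The policies above use memory and run for a finite time. The next lemma converts them into state-feedback policies. Let $\bar J$ be the supremum of $J(\mu)$ over non-idling state-feedback policies, at the given arrival rates.

**Lemma 10.** *For every $T>0$ and every non-idling policy started empty,*

$$\bar J\ge\frac{e^{-2}}{T}\int_T^{2T}E|Q(t)|\,dt .$$

**Proof.** For $\Lambda>0$, let $h(x)$ be the supremum of

$$E_x\int_0^\infty e^{-t/T}\min\{|Q(t)|,\Lambda\}\,dt$$

over non-idling policies. Rewards and rates are bounded, and the generator is affine in the action, which ranges over a polytope. Discounted dynamic programming [12] therefore gives a non-idling state-feedback policy $\mu$ whose generator $\mathcal L_\mu$ satisfies

$$\min\{|x|,\Lambda\}+\mathcal L_\mu h(x)=h(x)/T .$$

Moreover, $h(x)\ge h(0)$. To see this, give the jobs initially present the lowest priority at every station. Later arrivals can then be run exactly as in an initially empty network, and the combined policy is non-idling.

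Since $h$ is bounded, averaging the last display along the process gives $J(\mu)\ge h(0)/T$. Now restrict the integral defining $h(0)$ to $[T,2T]$ and let $\Lambda\to\infty$. ■

**Proof of Theorem 1.** Suppose that $L_n\ne\emptyset$. If no constraint is tight for $\mathcal G_n$, then Lemma 2(b) shows that the procedure never changes again, so $\nu=\infty$. Otherwise the number of groups decreases. A partition with a single group has only the zero tour, so a finite $\nu$ is at most $d-1$. Each stage needs $O(d^2)$ linear feasibility tests.

Part (a) follows from Lemmas 4, 5 and 6.

For (b), note that $R\ge1$. This settles the case $\nu=0$, and for $1\le\nu<\infty$ it allows us to consider only small $\epsilon$. By Lemma 4, it suffices to show that $\bar J\ge c\epsilon^{-(\nu+1)}$ at the arrival rates $(1-\epsilon)\lambda^0$.

If this fails, there is a sequence $\epsilon\to0$ along which $\bar J\epsilon^{\nu+1}\to0$. Choose integers $N\to\infty$ with $N\epsilon\to0$ and $\bar J=o(N^{\nu+1})$. Apply Lemma 9 with $n=\nu-1$, $U=L_{\nu-1}$ and $x=z=0$. It shows that the empty state is $\nu$-wasteful. Hence some non-idling policy has $E|\iota(T)|\gtrsim N^{\nu+1}$ at a time $T=O(N^{\nu+2})$. By (8), uniformly for $T\le t\le2T$,

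$$E|W(t)|\ge E|\iota(T)|-2d\epsilon T\gtrsim N^{\nu+1}.$$

Lemma 10 gives $\bar J\gtrsim N^{\nu+1}$, a contradiction.

Finally, let $\nu=\infty$. Some nonempty $\mathcal G_n$ has no tight constraint, so it has a tour $(p^g)$ of positive height $v$ in which every constraint is strict. Extend $v$ by zero outside $L_n$. Choose $\delta\in(0,1)$ such that

$$(1+2\delta)(Mp^g)_i\le(1-\delta)v_i\qquad\text{for all $g$ and all }i\notin g .$$

Call a state *$\theta$-large* if $\theta v\le W\le3\theta(\max_iv_i)\mathbf 1$. From such a state, steer successively to $[(1+2\delta)\theta p^g]_x$ for each $g\in\mathcal G_n$, where $x$ is the current state. Allow time $C\theta$ for each move.

Suppose that the oscillation of $\zeta$ during this round is at most $\kappa\theta$, for a small constant $\kappa$. By (8), $W\ge(1-\delta)\theta v$ throughout, so all these vectors are targets. By Lemma 7, the final workload is within $C\kappa\theta$ of the coordinatewise maximum of the initial workload and $(1+2\delta)\theta v$. The final state is therefore $(1+\delta)\theta$-large.

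For every sufficiently small fixed $\epsilon$, Doob's inequality bounds the probability that the round fails by $C/\theta$. These bounds are summable over successive rounds. A $\theta$-large state with $\theta$ as large as we wish can be reached from the empty state with positive probability. Hence $|Q(t)|\to\infty$ with positive probability, and $E|Q(t)|\to\infty$. Lemma 10 gives $\bar J=\infty$, while $J_{\rm opt}$ is finite. ■

**Summary.** For a given network, the results are applied as follows.

1. Compute $M$ from the routing probabilities and mean service times.
2. Alternate pruning and merging to find $\nu$.
3. If $\nu$ is finite, every non-idling policy has average queue length $O((1-\rho)^{-(\nu+1)})$. With an exit class at each station, the worst such policy attains this order along every positive arrival direction that loads all stations equally.

## 3 Example: Networks with Equal Service Rates

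For one server with equal service rates, all non-idling policies have the same average queue length. In a network, equal rates allow the largest possible finite exponent. We first record some simpler cases, which hold for arbitrary service rates.

**Feedforward networks.** Suppose that the stations can be ordered so that jobs never move to an earlier station. Every tour has height zero at the first station, and then successively at all the others. Thus $\nu=0$, and every non-idling policy is within a load-independent factor of optimal.

**Two stations.** Let

$$\alpha=\max_{s(k)=2}\frac{M_{1k}}{M_{2k}},\qquad\beta=\max_{s(k)=1}\frac{M_{2k}}{M_{1k}} .$$

The heights of tours are exactly the nonnegative solutions of $v_1\le\alpha v_2$ and $v_2\le\beta v_1$. If $\alpha\beta<1$, the only solution is zero, so $\nu=0$. If $\alpha\beta=1$, there is a positive solution and both constraints are tight, so $\nu=1$. If $\alpha\beta>1$, some tour has both constraints strict, so $\nu=\infty$. The second power of $1/(1-\rho)$, which appears as an upper bound in [1], thus really occurs among two-station networks with exit classes.

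We now take all mean service times equal to one and consider two families with $d\ge2$ stations.

In a *ring*, jobs follow fixed routes of consecutive stations around a directed cycle, visiting each station at most once. We assume that all routes of length two are present, so each station has an exit class.

In the *ladder*, the routes are $j\to j-1\to\dots\to1$ and $1\to j$, for $j=2,\dots,d$. Its classes are as follows.

- Class $a_j$, for $1\le j\le d$, is served at station $j$. It then becomes $a_{j-1}$, or leaves if $j=1$.
- Class $c_j$, for $2\le j\le d$, is served at station $1$. It then joins an exit class at station $j$.

**Theorem 11.** *With all mean service times equal to one, every ring as above has $\nu=1$, and the ladder has $\nu=d-1$. Consequently, as $\rho\to1$, the worst average queue length over arrival vectors of load $\rho$ and non-idling policies is $\Theta((1-\rho)^{-2})$ in the ring and $\Theta((1-\rho)^{-d})$ in the ladder. In both, $J_{\rm opt}=\Theta((1-\rho)^{-1})$.*

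**Proof.** In a ring, any job located elsewhere that brings work to station $j$ brings the same amount to station $j-1$, with indices taken cyclically. Every tour therefore satisfies

$$v_j\le(Mp^{\{j\}})_{j-1}\le v_{j-1}.$$

Going around the ring forces equality throughout. The routes of length two give a tour of height $\mathbf 1$. So no station is pruned at stage zero, all the stations are merged, and the single resulting group is pruned at stage one.

In the ladder, class $a_j$ has workload one at each of the stations $1,\dots,j$. Class $c_j$ has workload one at stations $1$ and $j$. We show by induction that $\mathcal H_n$ consists of $G=\{1,\dots,n+1\}$ and the remaining singletons, for $0\le n\le d-1$.

Let $n\le d-2$ and put $j=n+2$. Every tour of $\mathcal H_n$ satisfies

$$v_1=(Mp^G)_1\le(Mp^G)_j\le v_j=(Mp^{\{j\}})_j\le(Mp^{\{j\}})_1\le v_1 .$$

Hence the constraint $(G,j)$ is tight.

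Now let $p^G$ be one job of class $a_j$, let $p^{\{j\}}$ be one job of class $c_j$, and let $p^{\{l\}}$ be half a job of class $c_l$ for each $l>j$. This is a tour. Its height is $1$ on stations $1,\dots,j$ and $1/2$ on the others, so nothing is pruned. Every constraint involving a station $l>j$ is strict in this tour. Thus exactly the groups $G$ and $\{j\}$ are merged.

At stage $d-1$ one group remains, and it is pruned. The orders of the costs follow from Theorem 1 and Lemma 4. ■

Ladders of different sizes, together with isolated stations, realize every finite exponent allowed by Theorem 1.

## 4 Conclusion

For Markovian networks with an exit class at each station, the worst-case ratio between a non-idling policy and an optimal policy either becomes infinite below full load or grows as an integer power of $1/(1-\rho)$. Linear programming decides which case holds and finds the power. The single-server guarantee of Cogill and Lall extends, with a constant depending on the network, to exactly those networks of this kind whose exponent is zero. Stability under all non-idling policies is a much weaker property, since even with equal service rates it permits a loss of order $(1-\rho)^{-(d-1)}$.

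We have not optimized the constants. The matching lower bounds use exit classes and balanced arrival directions. The exact order without exit classes, along a prescribed unbalanced direction, or for a particular rule such as FIFO is not determined here.
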